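# A Permutation-Counting Proof of the Performance Guarantee for Decentralized Multi-Robot Active Sensing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A robot team that splits into independently planning sub-teams saves computation but may gather less informative observations. Ouyang, Low, Chen, and Jaillet bounded this loss for their *decentralized multi-robot active sensing* (DEC-MAS) algorithm under the condition $|\mathcal V|^{1.5}\eta\xi\varepsilon<1$. Here $|\mathcal V|$ is the number of robots, $\eta$ is the largest sub-team size, $\xi$ bounds the entries of the sub-teams' inverse covariance matrices, and $\varepsilon$ bounds the covariances between sub-teams. Their proof estimates a spectral radius and then cites a determinant approximation theorem. This paper gives a self-contained proof that replaces both steps with a count of the terms in the definition of the determinant. It uses no eigenvalues, matrix norms, infinite series, or imported determinant inequalities. Under the same condition, it yields the original bound divided by the number $K$ of Gaussian process components.

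**Categories and Subject Descriptors:** G.3 [Probability and Statistics]: Stochastic processes; G.2.1 [Combinatorics]: Permutations and combinations

**General Terms:** Algorithms, Theory

**Keywords:** Gaussian process mixtures; decentralized active sensing; determinants; derangements

## 1. INTRODUCTION

A central difficulty of *multi-robot active sensing* (MAS) is that the number of joint moves grows exponentially with the number of robots. For phenomena modeled by a *Gaussian process* (GP), the work of [3] addresses this by grouping robots whose possible measurements are strongly correlated and letting each group plan alone. The DEC-MAS algorithm of Ouyang, Low, Chen, and Jaillet [6] extends the scheme to non-stationary phenomena modeled by a mixture of GPs. Their main theorem states that, when the covariances between groups are small enough, the decentralized selection nearly maximizes the centralized entropy criterion.

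The task in proving this is to compare the determinant of a covariance matrix with that of its block-diagonal part. The proof in [6] passes from a bound on matrix entries to a matrix norm, then to a spectral radius, and finally to a determinant inequality attributed to Ipsen and Lee [4]. One could instead apply the entrywise determinant bounds of Ostrowski [5] or of Brent, Osborn, and Smith [2]. In each case the essential estimate is left to a separate theorem. Is such a theorem needed?

This paper shows that it is not. After dividing out the diagonal blocks, we have a matrix with ones on the diagonal and small entries elsewhere. The identity permutation contributes 1 to its determinant, and every other permutation picks up at least two small entries. Counting these permutations already proves the guarantee with its original hypothesis and constant.

We write the mixture model using a single covariance matrix (Section 2), restate the sensing criterion (Section 3) and the guarantee (Section 4), and compare the proof with earlier arguments (Section 5). The complete proof is in Appendix A.

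## 2. MODELING A PHENOMENON

### 2.1 Gaussian Process (GP)

Let $V$ be a finite set of sampling units and $D\subset V$ the set already observed. For a GP with hyperparameters $\theta$, write $\Sigma_{SS'|\theta}$ for the prior covariance matrix between the measurements at $S$ and $S'$. The measurements $Y_X$ at $X\subseteq V\setminus D$ have posterior covariance

$$\Sigma_{XX|D,\theta}\triangleq\Sigma_{XX|\theta}-\Sigma_{XD|\theta}\Sigma_{DD|\theta}^{-1}\Sigma_{DX|\theta}$$

and entropy $\frac12\log\big((2\pi e)^{|X|}\det\Sigma_{XX|D,\theta}\big)$. As in [6], covariance matrices are taken to be nonsingular, so that their inverses and the entropies exist. A positive noise variance ensures this. An empty matrix has determinant 1.

### 2.2 Mixture of Gaussian Processes

The model of [6] is a Dirichlet process mixture with $K\ge1$ GP components. At planning time it has been fitted to the observed measurements $y_D$ and their component labels $z_D$. Component $k$ has observed units $D_k$ and hyperparameters $\theta_k$, and $\theta\triangleq\{\theta_1,\dots,\theta_K\}$. Each unobserved unit $x$ has a random label $Z_x$, with entropy $\mathbb H[Z_x|z_D,\theta]$ and estimated value $\widehat z_x\in\{1,\dots,K\}$. The fitting procedure plays no role in the guarantee.

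To handle all components at once, define a matrix $C$ on the unobserved units by

$$C_{xx'}\triangleq\begin{cases}\Sigma_{xx'|D_k,\theta_k}&\text{if }\widehat z_x=\widehat z_{x'}=k,\\[2pt] 0&\text{if }\widehat z_x\ne\widehat z_{x'}.\end{cases}\tag{1}$$

Let $C_{SS'}$ be its submatrix with rows $S$ and columns $S'$. When the units of $X$ are ordered by label, $C_{XX}$ is block-diagonal with blocks $\Sigma_{X^kX^k|D_k,\theta_k}$, where $X^k\triangleq\{x\in X:\widehat z_x=k\}$.

## 3. MULTI-ROBOT ACTIVE SENSING (MAS)

Each robot in the team $\mathcal V$ selects one sampling unit from those it can reach next. The unobserved units so chosen form a *joint selection* $X$, with $|X|\le|\mathcal V|$. We write $F(X)$ for the criterion denoted by $\widetilde{\mathbb H}[Y_X,Z_X|y_D,z_D,\theta]$ in [6]:

$$F(X)\triangleq\sum_{x\in X}\mathbb H[Z_x|z_D,\theta]+\sum_{k=1}^K\frac12\log\Big((2\pi e)^{|X^k|}\det\Sigma_{X^kX^k|D_k,\theta_k}\Big).$$

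Setting $h_x\triangleq\mathbb H[Z_x|z_D,\theta]+\frac12\log(2\pi e)$ and using (1),

$$F(X)=\sum_{x\in X}h_x+\frac12\log\det C_{XX}.\tag{2}$$

The centralized algorithm returns a joint selection $\widetilde X$ that maximizes $F$.

## 4. DECENTRALIZED MULTI-ROBOT ACTIVE SENSING (DEC-MAS)

Fix a threshold $\varepsilon$. Two robots are adjacent in the *coordination graph* if they can select unobserved units $x$ and $x'$, respectively, with $|C_{xx'}|>\varepsilon$. The connected components $\mathcal V_1,\dots,\mathcal V_N$ of this graph are the *sub-teams*, and $\eta\triangleq\max_n|\mathcal V_n|$.

A joint selection has the form $X=\bigcup_nX_n$, where $X_n$ is selected by $\mathcal V_n$ and $|X_n|\le\eta$. The only property of the graph that we need is immediate from its definition:

$$|C_{xx'}|\le\varepsilon\qquad\text{for }x\in X_n,\ x'\in X_{n'},\ n\ne n'.\tag{3}$$

In DEC-MAS [6, Eq. (17)], each sub-team maximizes the criterion over its own selections:

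$$\widehat X_n\in\arg\max_{X_n}F(X_n),\qquad\widehat X\triangleq\bigcup_{n=1}^N\widehat X_n.\tag{4}$$

Let

$$\xi\triangleq\max_{n,X_n,i,i'}\Big|\big[C_{X_nX_n}^{-1}\big]_{ii'}\Big|,\qquad \epsilon\triangleq\frac K2\log\frac1{1-(|\mathcal V|^{1.5}\eta\xi\varepsilon)^2}.\tag{5}$$

Since $C_{X_nX_n}$ is block-diagonal by label and is inverted block by block, $\xi$ is exactly the constant of [6, Eq. (18)].

**THEOREM 1 (PERFORMANCE GUARANTEE).** *If $|\mathcal V|^{1.5}\eta\xi\varepsilon<1$, then*

$$F(\widetilde X)-F(\widehat X)\le\frac12\log\frac1{1-(|\mathcal V|^{1.5}\eta\xi\varepsilon)^2}=\frac{\epsilon}{K}\le\epsilon.$$

Appendix A contains the proof. The bound $\epsilon$ is Theorem 1 of [6], under the same hypothesis. The factor $K$ disappears because (2) lets us estimate one determinant in place of $K$ separate ones.

## 5. DISCUSSION

**Comparison of proofs.** Table 1 lists three ways to compare a covariance determinant with that of its block-diagonal part.

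| Route | Lower bound | Upper bound |
|---|---|---|
| Proof in [6] | Matrix norm, spectral radius, and a theorem cited from [4] | Fischer's inequality, as part of the cited theorem |
| Alternative via [2] | Fredholm's trace series, its convergence, and the eigenvalues of an extremal matrix | Fischer's or Hadamard's inequality |
| Appendix A | A count of permutations | The same count |

*Table 1: Tools behind the two sides of the determinant comparison.*

The bounds in [4] are derived from the identity $\det M=\exp(\operatorname{tr}\log M)$ and estimates on eigenvalues. The closest entrywise result is that of [2]: a real $p\times p$ matrix with unit diagonal and other entries of magnitude at most $a$, where $(p-1)a\le1$, has determinant at least $(1-(p-1)a)(1+a)^{p-1}$. That bound is sharp, and it too could be used to improve the constant in [6]. Theorem 1 does not require this precision, which is why the triangle inequality suffices.

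**Relation to earlier work.** Dividing out the diagonal blocks, bounding the remaining entries by $\eta\xi\varepsilon$, and comparing the two maximizers through the decentralized objective all follow [6]. Separating the identity term of a determinant from the other terms is a classical device, used for example in the proof of Theorem 1 of [1]. The count of permutations without fixed points is also classical [7, Example 2.2.1]. The contribution here is the observation that these elementary facts, applied once to the matrix (1), replace the entire spectral part of the argument.

## 6. CONCLUSION

This paper proves the DEC-MAS performance guarantee from the permutation expansion of the determinant. Under the original condition $|\mathcal V|^{1.5}\eta\xi\varepsilon<1$, the proof (a) obtains both sides of the determinant comparison from one finite sum, and (b) removes the factor $K$ from the bound on the loss.

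## 7. REFERENCES

[1] R. P. Brent, J. H. Osborn, and W. D. Smith. Lower bounds on maximal determinants of ±1 matrices via the probabilistic method. arXiv:1211.3248, 2012.

[2] R. P. Brent, J. H. Osborn, and W. D. Smith. Note on best possible bounds for determinants of matrices close to the identity matrix. *Linear Algebra Appl.*, 466:21–26, 2015. Longer version: arXiv:1401.7084.

[3] J. Chen, K. H. Low, C. K.-Y. Tan, A. Oran, P. Jaillet, J. M. Dolan, and G. S. Sukhatme. Decentralized data fusion and active sensing with mobile sensors for modeling and predicting spatiotemporal traffic phenomena. In *Proc. UAI*, pages 163–173, 2012.

[4] I. C. F. Ipsen and D. J. Lee. Determinant approximations. Technical Report CRSC-TR03-30, North Carolina State University, 2003. See also arXiv:1105.0437.

[5] A. M. Ostrowski. Über die Determinanten mit überwiegender Hauptdiagonale. *Comment. Math. Helv.*, 10:69–96, 1937.

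[6] R. Ouyang, K. H. Low, J. Chen, and P. Jaillet. Multi-robot active sensing of non-stationary Gaussian process-based environmental phenomena. In *Proc. AAMAS*, 2014.

[7] R. P. Stanley. *Enumerative Combinatorics, Volume 1*. Cambridge University Press, 2nd edition, 2012.

## APPENDIX

## A. PROOF OF THEOREM 1

Let $m\triangleq|\mathcal V|$, $a\triangleq\eta\xi\varepsilon$, and $\beta\triangleq\frac12\sum_{j=2}^m(ma)^j$. The hypothesis gives $a\le ma<1$, so

$$2\beta\le m(ma)^2=(m^{1.5}a)^2<1.\tag{6}$$

**Dividing out the diagonal blocks.** Fix any joint selection $X=\bigcup_nX_n$. Let $M$ be the block matrix whose $(n,n')$ block is $C_{X_nX_n}^{-1}C_{X_nX_{n'}}$. Its diagonal blocks are identity matrices. By (3) and (5), an entry of any other block is a sum of at most $\eta$ terms of magnitude at most $\xi\varepsilon$, so it has magnitude at most $a$.

The sets $X_n$ are therefore disjoint, since a unit $x\in X_n\cap X_{n'}$ would make entry $(x,x)$ of block $(n,n')$ equal to $1>a$. Thus $M=\operatorname{diag}(C_{X_1X_1},\dots,C_{X_NX_N})^{-1}C_{XX}$ has order $|X|\le m$, and (2) gives

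$$F(X)=\sum_{n=1}^NF(X_n)+\frac12\log\det M.\tag{7}$$

**Counting permutations.** In the expansion $\det M=\sum_\sigma\operatorname{sgn}(\sigma)\prod_xM_{x\sigma(x)}$, the identity contributes 1. Any other permutation moves $j\ge2$ points and contributes at most $a^j$ in magnitude. By inclusion–exclusion, the number of permutations that move exactly $j$ points is

$$\binom{|X|}{j}\,j!\left(\frac1{2!}-\frac1{3!}+\dots+\frac{(-1)^j}{j!}\right)\le\frac{m^j}2,$$

because $\binom{|X|}{j}j!\le m^j$ and the alternating sum is at most its first term. Summing over $j$,

$$|\det M-1|\le\beta.\tag{8}$$

**Comparing the two selections.** Applying (7) and (8) to $\widetilde X$ and to $\widehat X$ gives

$$F(\widetilde X)-F(\widehat X)\le\sum_{n=1}^N\big(F(\widetilde X_n)-F(\widehat X_n)\big)+\frac12\log\frac{1+\beta}{1-\beta}.$$

Every term of the sum is nonpositive by (4). Moreover, (6) gives

$$\frac{1-\beta}{1+\beta}=1-\frac{2\beta}{1+\beta}\ge1-2\beta\ge1-(m^{1.5}a)^2>0.$$

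Hence

$$F(\widetilde X)-F(\widehat X)\le\frac12\log\frac1{1-(|\mathcal V|^{1.5}\eta\xi\varepsilon)^2}.\qquad\blacksquare$$
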